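# HOW THE RATE OF THE PROXIMAL POINT ALGORITHM VARIES OVER THE SOLUTION SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a maximal monotone mapping on a finite-dimensional space has many zeros, Rockafellar's criterion for linear convergence of the proximal point algorithm, and the modulus that bounds the rate, refer to the particular zero that the iterates reach. We ask how much they can differ from one zero to another. The criterion holds everywhere or nowhere in the relative interior of each face of the solution set, and no other pairs of solutions are tied together in this way for all mappings. In the relative interior of the solution set, the moduli at two points differ by at most the factor $(\sqrt\chi+\sqrt{\chi-1})^2$, where $\chi$ is a cross ratio determined by the set alone. This factor is sharp. For a segment of zeros in the plane along which the derivative is linear and nonzero, the possible moduli are characterized by a Hardy inequality.

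The comparison leads to generic linear convergence with nonunique solutions. In dimension $n$, consider the right sides whose solution sets have dimension $m<n$. Outside a null set for $(n-m)$-dimensional Hausdorff measure, the criterion holds at every relative interior solution, and the modulus is a convex function of that solution. The restriction to relative interiors cannot be dropped.

**Keywords:** *proximal point algorithm, nonunique solutions, metric subregularity, graphical derivatives, Harnack inequality, Hardy inequality, generic linear convergence*

## 1 Introduction

Let $T:\mathcal H\rightrightarrows\mathcal H$ be a maximal monotone mapping on a real Hilbert space of finite dimension $n$, and consider the problem

$$\text{find a point of the closed convex set } Z=T^{-1}(0), \text{ assumed nonempty.}\tag{1.1}$$

In terms of the resolvents $P_c=(I+cT)^{-1}$, the proximal point algorithm [11] generates points satisfying

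$$\|z^{k+1}-P_{c_k}(z^k)\|\le\varepsilon_k\min\{1,\|z^{k+1}-z^k\|\},\tag{1.2}$$

where $1\le c_k\to c_\infty\le\infty$, $\varepsilon_k\in[0,1)$ and $\sum_k\varepsilon_k=\sigma<\infty$. These points converge to some $\bar z\in Z$. The study of linear convergence without uniqueness goes back to Luque [7]. It is now usually based on *metric subregularity* at the limit [5], [6], [12], [13], meaning that for some $\kappa\ge0$

$$\operatorname{dist}(z,Z)\le\kappa\|w\|\quad\text{for all }(z,w)\in\operatorname{gph}T\text{ near }(\bar z,0).\tag{1.3}$$

Rockafellar [12] found a weaker, pointwise condition. Let $N_Z(z)$ be the normal cone to $Z$ at $z$. Let $DT(z\,|\,w)$ be the graphical derivative, whose graph is the tangent cone to $\operatorname{gph}T$ at $(z,w)$. His criterion at $z\in Z$ is

$$\zeta\in N_Z(z),\quad 0\in DT(z\,|\,0)(\zeta)\quad\Longrightarrow\quad\zeta=0.\tag{1.4}$$

It is equivalent to finiteness of the modulus

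$$a(z)=\inf\{\kappa\ge0\mid \|\zeta\|\le\kappa\|\omega\|\text{ when }\zeta\in N_Z(z),\ \omega\in DT(z\,|\,0)(\zeta)\}.\tag{1.5}$$

Suppose the step length on the right of (1.2) is replaced by its square and (1.4) holds at $\bar z$. Then $\|z^k-\bar z\|\to0$ at a Q-linear rate no worse than $a(\bar z)/\sqrt{a(\bar z)^2+c_\infty^2}$, by [12, Theorems 2.3 and 2.4].

The limit $\bar z$ is not known beforehand. In an example in [12], $Z$ is a disk and (1.4) holds at exactly one boundary point. It is suggested there that some persistence of (1.4) might be found in special classes of problems. We take a different view and regard $a$ as a function on $Z$. *What kind of function can it be?*

The first answers need no assumption on $T$ beyond maximal monotonicity. Every point of $Z$ lies in the relative interior of exactly one face. Two distinct points $z_1,z_2$ share that face if and only if there are $p,q\in Z$ such that $p,z_1,z_2,q$ are distinct and lie on a line in this order [10, Section 18]. In that case $N_Z(z_1)=N_Z(z_2)$, and we put

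$$\chi(z_1,z_2)=\inf_{p,q}\frac{\|z_2-p\|\,\|z_1-q\|}{\|z_1-p\|\,\|z_2-q\|},\qquad K(z_1,z_2)=\big(\sqrt{\chi}+\sqrt{\chi-1}\big)^2,\tag{1.6}$$

with $\chi(z,z)=1$. Thus $\frac12\log\chi$ is Hilbert's distance in the face. Section 2 shows that (1.4) passes between any two such points, and that

$$a(z_1)\le K(z_1,z_2)\,a(z_2)\quad\text{for all }z_1,z_2\in\operatorname{ri}Z.\tag{1.7}$$

This inequality of Harnack type is sharp for every $Z$ that is not full-dimensional and every pair of points in $\operatorname{ri}Z$. On other faces it holds for a possibly larger modulus. Section 4 shows that persistence stops exactly at the faces, even in convex minimization. The example in [12] is possible because every boundary point of a disk is a face by itself.

For convex functions, growth at one minimizer can be compared with growth at another by taking convex combinations. The concave dependence of second-order epi-derivatives on the subgradient [14, Chapter 13] is a dual form of that fact. A monotone mapping offers no function values to combine, and we know of no earlier counterpart of (1.7).

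The second question is how often the criterion holds. Generic linear convergence was established by Rockafellar in [13]. For the problems $w\in T(z)$, Mignot's differentiability theorem [8] supplies subregularity for Lebesgue almost every $w$ in the range of $T$. But the right sides with more than one solution form a Lebesgue null set, so this says nothing about them. Indeed, the sets

$$W_m=\{w\mid \dim T^{-1}(w)=m\}\tag{1.8}$$

are countably $(n-m)$-rectifiable, by results of Zajíček [16] and Alberti and Ambrosio [1]. The appropriate measure on $W_m$ is therefore the Hausdorff measure $\mu_{n-m}$ of dimension $n-m$.

Section 3 extends Mignot's theorem, which is the case $m=0$, to every $m<n$. For $\mu_{n-m}$-almost every $w\in W_m$, the mapping $T^{-1}$ has a linear derivative transversal to the solution set at *every* relative interior solution, and this derivative depends *affinely* on the solution. The closest result we know is geometric. Santilli [15] identifies the second fundamental form of a closed set, almost everywhere on the normal bundle over a second-order rectifiable subset, with an expression linear in the normal. That bears on the case in which $T^{-1}$ is a normal cone mapping.

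Theorems 2.2, 2.3 and 3.1 also apply when $T$ is maximal monotone only relative to an open convex set $\mathcal Z\times\mathcal W$, as in [9] and [12]. Solution sets are then intersected with $\mathcal Z$, and right sides are taken in $\mathcal W$. The reason is that such a mapping agrees in $\mathcal Z\times\mathcal W$ with a maximal monotone one [12, (1.10)], derivatives and normal cones are local, and truncating $Z$ can only increase $\chi$.

## 2 Comparison of solutions along a face

Write $Q_c=I-P_c$ and $Q=Q_1$. These mappings are nonexpansive and vanish exactly on $Z$, and

$$w\in T(z)\iff Q_c(z+cw)=cw.\tag{2.1}$$

From (2.1) and nonexpansiveness, we have for $z\in Z$ and any $c>0$ that

$$\omega\in DT(z\,|\,0)(\zeta)\iff \tau_k^{-1}Q_c\big(z+\tau_k(\zeta+c\omega)\big)\to c\omega\ \text{ for some }\tau_k\searrow0.\tag{2.2}$$

Monotonicity against the points of $Z\times\{0\}$ gives, as in [12, (2.23)],

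$$\omega\in DT(z\,|\,0)(\zeta)\quad\Longrightarrow\quad\omega\in N_Z(z),\quad\langle\zeta,\omega\rangle\ge0.\tag{2.3}$$

Let $L$ be the subspace parallel to $\operatorname{aff}Z$, let $M=L^\perp$, and let $\Pi$ be the orthogonal projection onto $M$. Then $N_Z(z)=M$ for $z\in\operatorname{ri}Z$.

The starting point is that, when monotonicity inequalities are added along a segment of zeros with suitable weights, their first-order terms cancel.

**Theorem 2.1** (chain inequality and resolvent estimates). *Let $p\ne q$ in $Z$, let $0=s_0<s_1<\dots<s_{r+1}=1$, and put $z_i=p+s_i(q-p)$. Suppose $\omega_i\in T(z_i+\zeta_i)$ for all $i$, with $(\zeta_i,\omega_i)=(0,0)$ for $i=0$ and $i=r+1$. Then*

$$\sum_{i=0}^r\frac{\langle\zeta_{i+1}-\zeta_i,\ \omega_{i+1}-\omega_i\rangle}{s_{i+1}-s_i}\ge0.\tag{2.4}$$

*When $r=2$, put $\alpha=s_2/s_1$ and $\beta=(1-s_1)/(1-s_2)$. For all $c>0$ and $u\in\mathcal H$, the vectors $v_1=Q_c(z_1+u)$ and $v_2=\beta Q_c(z_2+u/\beta)$ satisfy*

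$$\|v_2-v_1\|^2\le(\alpha\beta-1)\langle u-v_1,v_1\rangle.\tag{2.5}$$

*Consequently, for any $z_1,z_2$ in the relative interior of the same face of $Z$ and all $u\in\mathcal H$,*

$$\|Q(z_1+u)-Q(z_2+u)\|\le\eta(z_1,z_2)\|u\|,\quad\text{where }\eta=\tfrac12\sqrt{\chi-1}+2(\chi-1).\tag{2.6}$$

**Proof.** Monotonicity for the indices $i$ and $i+1$, divided by $s_{i+1}-s_i$, says that the $i$th term of (2.4) is at least $-\langle q-p,\omega_{i+1}-\omega_i\rangle$. These lower bounds sum to zero.

For $r=2$, multiplying (2.4) by $s_2-s_1$ gives

$$\langle\zeta_1,\omega_2\rangle+\langle\zeta_2,\omega_1\rangle\le\alpha\langle\zeta_1,\omega_1\rangle+\beta\langle\zeta_2,\omega_2\rangle.$$

By (2.1) we may take $(\zeta_1,\omega_1)=(u-v_1,v_1/c)$ and $(\zeta_2,\omega_2)=\beta^{-1}(u-v_2,v_2/c)$. After multiplication by $c\beta$ the inequality reads

$$\langle u-v_1,v_2\rangle+\langle u-v_2,v_1\rangle\le\alpha\beta\langle u-v_1,v_1\rangle+\langle u-v_2,v_2\rangle,$$

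which rearranges to (2.5).

Now take $c=1$. We have $\langle u-v_1,v_1\rangle\le\frac14\|u\|^2$. Since $Q$ is nonexpansive and $Q(z_2)=0$, we also have

$$\|v_2-Q(z_2+u)\|\le2(1-\beta^{-1})\|u\|\le2(\alpha\beta-1)\|u\|.$$

The product $\alpha\beta$ is the ratio in (1.6), so taking the infimum over $p,q$ yields (2.6). □

If a face contains a relative ball of radius $R$ around $z$, and $z'$ is a point of the face at distance $h<R$ from $z$, then $\chi(z',z)\le(R+h)/(R-h)$. Hence

$$\eta(z',z)=O(\|z'-z\|^{1/2})\quad\text{as }z'\to z\text{ within the face.}\tag{2.7}$$

**Theorem 2.2** (persistence of the criterion). *Let $z_1,z_2$ lie in the relative interior of the same face of $Z$, and let $\chi=\chi(z_1,z_2)$. If $\omega\in DT(z_1\,|\,0)(\zeta)$ and $c>0$, there is a vector $d$ with*

$$\omega+c^{-1}d\in DT(z_2\,|\,0)(\zeta-d),\qquad\|d\|^2\le(\chi-1)\,c\,\langle\zeta,\omega\rangle.\tag{2.8}$$

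*In particular, the kernel $\{\zeta\mid0\in DT(z\,|\,0)(\zeta)\}$ is the same at $z_1$ and $z_2$, and (1.4) holds at both points or at neither.*

**Proof.** Assume $z_1\ne z_2$ and fix $p,q$ as in (1.6). Put $u=\zeta+c\omega$, and take $\tau_k$ from (2.2) at $z_1$. The vectors $(\beta/\tau_k)Q_c(z_2+\tau_ku/\beta)$ have norm at most $\|u\|$, so they have a cluster point, which we write as $c\omega+d$. By (2.2) at $z_2$, the inclusion in (2.8) holds.

Apply (2.5) to $\tau_ku$, divide by $\tau_k^2$ and pass to the limit. This gives $\|d\|^2\le(\alpha\beta-1)c\langle\zeta,\omega\rangle$. Because the graph of $DT(z_2\,|\,0)$ is closed, we may let $\alpha\beta$ tend to $\chi$.

When $\omega=0$ we get $d=0$. The last assertions follow by symmetry and the equality of the normal cones. □

For a quantitative statement covering all faces, we use the modulus

$$a^+(z)=\inf\{\kappa\ge0\mid\|\operatorname{proj}(\zeta,N_Z(z))\|\le\kappa\|\omega\|\text{ when }\omega\in DT(z\,|\,0)(\zeta)\}.$$

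Since $a(z)\le a^+(z)$, it can replace $a(z)$ in the rate bound of Section 1 whenever it is finite.

**Theorem 2.3** (Harnack inequality). *For $z_1,z_2$ in the relative interior of the same face of $Z$,*

$$a^+(z_1)\le K(z_1,z_2)\,a^+(z_2).$$

*At every $\bar z\in\operatorname{ri}Z$, both $a(\bar z)$ and $a^+(\bar z)$ equal the infimum of the constants $\kappa$ in (1.3). Thus (1.7) holds, and metric subregularity at one point of $\operatorname{ri}Z$ implies it at all points of $\operatorname{ri}Z$.*

**Proof.** Let $\pi$ be the projection onto the common normal cone, and assume $a^+(z_2)<\infty$. Take $\omega\in DT(z_1\,|\,0)(\zeta)$ with $\|\pi\zeta\|=1$. Then $\omega\ne0$ by Theorem 2.2. Also $\langle\zeta,\omega\rangle\le\langle\pi\zeta,\omega\rangle\le\|\omega\|$ by (2.3). Put

$$\gamma=\sqrt{\chi-1},\qquad\rho=\sqrt\chi-\gamma=K^{-1/2},\qquad c=\rho^2/\|\omega\|.$$

The vector $d$ in (2.8) has $\|d\|\le\gamma\rho$. Therefore

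$$\|\pi(\zeta-d)\|\ge1-\gamma\rho=\rho\sqrt\chi,\qquad\|\omega+c^{-1}d\|\le(1+\gamma/\rho)\|\omega\|=\rho^{-1}\sqrt\chi\,\|\omega\|.$$

It follows that $1\le Ka^+(z_2)\|\omega\|$. By positive homogeneity, this proves the first assertion.

Now let $\bar z\in\operatorname{ri}Z$. Near $\bar z$ we have $\operatorname{dist}(z,Z)=\|\Pi(z-\bar z)\|$, so (1.3) implies $a^+(\bar z)\le\kappa$. It remains to prove (1.3) for every $\kappa>a(\bar z)$.

If it failed, there would be pairs $(x_k,w_k)\to(\bar z,0)$ in $\operatorname{gph}T$ for which $\zeta_k=\Pi(x_k-\bar z)$ has norm $\tau_k>\kappa\|w_k\|$. Along a subsequence, $(\zeta_k,w_k)/\tau_k\to(\zeta,\omega)$ with $\zeta\in M$, $\|\zeta\|=1$ and $\|\omega\|\le1/\kappa$. The points $y_k=x_k-\zeta_k$ tend to $\bar z$ and eventually lie in $\operatorname{ri}Z$. By (2.1), (2.6) and (2.7),

$$w_k=Q(y_k+\zeta_k+w_k)=Q\big(\bar z+\tau_k(\zeta+\omega)\big)+o(\tau_k).$$

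Hence $\omega\in DT(\bar z\,|\,0)(\zeta)$ by (2.2), and $1\le a(\bar z)/\kappa$, a contradiction. □

Since $\log K\le2\sqrt{\chi-1}$, only three behaviors are possible on $\operatorname{ri}Z$. The modulus is identically $0$, or identically $\infty$, or positive, finite and locally Hölder continuous with exponent $\frac12$.

The constructions below use the fact that a monotone mapping with domain in a closed convex set has a maximal monotone extension with domain in the same set [2, Chapter II].

**Theorem 2.4** (sharpness). *Let $Z$ be a closed convex set that is not full-dimensional, and let $z_1\ne z_2$ in $\operatorname{ri}Z$. Suppose $a_1,a_2>0$ and $K^{-1}\le a_1/a_2\le K$, where $K=K(z_1,z_2)$. Then some maximal monotone $T$ has $T^{-1}(0)=Z$, $a(z_1)=a_1$ and $a(z_2)=a_2$.*

**Proof.** Translate so that $Z\subset L$. There are affine functions $\ell_1,\ell_2$ on $L$, nonnegative on $Z$, with

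$$\ell_1(z_1)=\ell_2(z_2)=1,\qquad\ell_1(z_2)\,\ell_2(z_1)=\chi(z_1,z_2).$$

Indeed, if the line through the two points leaves $Z$ at a point $p$ beyond $z_1$, take for $\ell_1$ a nonconstant supporting function that vanishes at $p$, suitably normalized. Otherwise take $\ell_1\equiv1$. Choose $\ell_2$ likewise.

Put $b_i=1/a_i$. The hypothesis is equivalent to $(b_1+b_2)^2\le4\chi b_1b_2$. Let $\Gamma$ consist of $Z\times\{0\}$ and the pairs

$$\big(z_i+y,\ b_i(y-\|y\|^2\nabla\ell_i)\big),\qquad y\in M,\ i=1,2.\tag{2.9}$$

The monotonicity product of such a pair with $(z,0)\in Z\times\{0\}$ is $b_i\ell_i(z)\|y\|^2$. For two pairs with the same $i$ it is $b_i\|y-y'\|^2$. For pairs with different indices it is

$$b_1\ell_1(z_2)\|y_1\|^2+b_2\ell_2(z_1)\|y_2\|^2-(b_1+b_2)\langle y_1,y_2\rangle.$$

All these are nonnegative. Extend $\Gamma$ to the graph of a maximal monotone $T$ with domain in $Z+M$.

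Suppose $0\in T(z+y_0)$ with $z\in Z$ and $y_0\in M$. Testing against (2.9) with $i=1$ and $y=ty_0$ gives $(t^2\ell_1(z)-t)\|y_0\|^2\ge0$ for all $t>0$. Hence $y_0=0$, and $T^{-1}(0)=Z$.

By (2.9), $b_iy\in DT(z_i\,|\,0)(y)$ for all $y\in M$. Conversely, let $\omega\in DT(z_i\,|\,0)(\zeta)$ with $\zeta\in M$. Testing the defining sequence against (2.9) at $\tau_ky$ gives $\langle\zeta-y,\omega-b_iy\rangle\ge0$ for all $y\in M$. Since $\omega\in M$, we may take $y=\frac12(\zeta+\omega/b_i)$, and this forces $\omega=b_i\zeta$. Thus $a(z_i)=a_i$. □

Longer chains in (2.4) impose further restrictions. In the simplest setting they determine the possible functions $a=1/b$ completely.

**Theorem 2.5** (all profiles along a segment in the plane). *Let $\mathcal H=\mathbb R^2$ and $Z=[0,1]\times\{0\}$. For a function $b:(0,1)\to(0,\infty)$, the following are equivalent.*

(a) *Some maximal monotone $T$ with $T^{-1}(0)=Z$ has, for every $s\in(0,1)$, the linear graphical derivative $DT((s,0)\,|\,0):(h_1,h_2)\mapsto(0,b(s)h_2)$.*

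(b) *The function $\varphi=\log b$ is locally absolutely continuous, and*

$$\int_0^1\varphi'(s)^2\psi(s)^2\,ds\le4\int_0^1\psi'(s)^2\,ds\tag{2.10}$$

*for all Lipschitz functions $\psi$ with compact support in $(0,1)$.*

**Proof.** Assume (a). At $z=(s,0)$, the bounded quotients $Q(z+\tau u)/\tau$ have only one cluster point as $\tau\searrow0$, by (2.2), so they converge. We may therefore pass to the limit in (2.4), with a common $\tau$ at all the points $z_i=(s_i,0)$. Thus (2.4) holds for arbitrary $\omega_i\in DT(z_i\,|\,0)(\zeta_i)$, $1\le i\le r$.

It suffices to treat $\psi\ge0$. Write $\psi_i=\psi(s_i)$ and $\varphi_i=\varphi(s_i)$, and choose $\zeta_i=(0,\psi_ie^{-\varphi_i/2})$ and $\omega_i=(0,\psi_ie^{\varphi_i/2})$. For $1\le i<r$, the numerator in (2.4) is

$$(\psi_{i+1}-\psi_i)^2-4\psi_i\psi_{i+1}\sinh^2\big((\varphi_{i+1}-\varphi_i)/4\big).$$

For $i=0$ and $i=r$ it is $(\psi_{i+1}-\psi_i)^2$. Using $\sinh^2t\ge t^2$, we obtain

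$$\sum_{i=1}^{r-1}\psi_i\psi_{i+1}\frac{(\varphi_{i+1}-\varphi_i)^2}{s_{i+1}-s_i}\le4\sum_{i=0}^r\frac{(\psi_{i+1}-\psi_i)^2}{s_{i+1}-s_i}\le4\int_0^1\psi'^2.$$

Take $\psi=1$ on a compact interval. By the Cauchy–Schwarz inequality, the absolute increments of $\varphi$ over disjoint subintervals of total length $\delta$ then sum to $O(\sqrt\delta)$. Hence $\varphi$ is locally absolutely continuous. Uniform partitions with $r\to\infty$ and Fatou's lemma give (2.10).

Now assume (b), so that $\varphi'^2$ is locally integrable. The classical argument of Jacobi shows that $u''+\frac14\varphi'^2u=0$ has a positive solution on $(0,1)$, and we recall it. Suppose a nontrivial solution had two zeros. Its restriction between them, extended by $0$, would give equality in (2.10). It would then minimize the difference of the two sides and solve the equation on all of $(0,1)$, contrary to uniqueness for the initial value problem. So the solutions with $u_j(1/j)=0<u_j'(1/j)$ are positive on $(1/j,1)$. Normalize their Cauchy data at $\frac12$ and pass to a subsequence. The limit is a nontrivial nonnegative solution $u$, which is positive because it cannot have a double zero.

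The function $g=-2u'/u$ satisfies $2g'=g^2+\varphi'^2$. On the strip $(0,1)\times\mathbb R$ define

$$T_0(s,y)=\big(\tfrac12b(s)g(s)y^2,\ b(s)y\big).$$

Along any segment in the strip with direction $h=(h_1,h_2)$, the function $\langle T_0,h\rangle$ is absolutely continuous. Its derivative is, almost everywhere,

$$b\big(h_2+\tfrac12(g+\varphi')\,y\,h_1\big)^2\ge0,$$

read as $bh_2^2$ when $h_1=0$. So $T_0$ is monotone. Extend it to a maximal monotone $T$ with domain in the closed strip. Since $T_0$ is continuous, $T=T_0$ on the open strip. The closed convex set $T^{-1}(0)$ meets the open strip exactly in $(0,1)\times\{0\}$, so it equals $Z$. Finally, continuity of $b$ and $g$ makes $T_0$ differentiable at $(s,0)$ with the required derivative. □

For instance, by Hardy's classical inequality with its best constant, $b(s)=s^\theta$ occurs in (a) exactly when $|\theta|\le1$.

## 3 Generic behavior with nonunique solutions

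We now vary the right side. For a given $w$, the symbols $Z$, $L$, $M$, $\Pi$ and $a$ refer to the mapping $T-w$, so that $Z=T^{-1}(w)$.

**Theorem 3.1** (generic differentiability on each stratum). *Let $T$ be maximal monotone and $0\le m<n$. There is a set $E$ with $\mu_{n-m}(E)=0$ such that, for each $w\in W_m\setminus E$, there is an affine mapping $\Phi$ from $\operatorname{aff}Z$ to the linear operators on $M$ with the following properties. At every $z\in\operatorname{ri}Z$,*

$$\operatorname{gph}DT(z\,|\,w)=\{(\lambda+\Phi(z)\omega,\ \omega)\mid\lambda\in L,\ \omega\in M\}.\tag{3.1}$$

*Moreover, as $(z',w')\to(z,w)$ in $\operatorname{gph}T$,*

$$\begin{aligned}\Pi(z'-z)&=\Phi(z)\Pi(w'-w)+o(\|w'-w\|),\\ (I-\Pi)(w'-w)&=o(\|w'-w\|).\end{aligned}\tag{3.2}$$

*In particular, $T-w$ satisfies (1.3) and (1.4) at every point of $\operatorname{ri}Z$. On $\operatorname{ri}Z$, the modulus $a(z)=\|\Phi(z)\|$ is convex and is bounded on bounded subsets.*

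**Proof.** We keep $Q=I-(I+T)^{-1}$. By (2.1), its fiber over $w$ is $X=w+Z$. The corresponding mapping for $T-w$ is $x\mapsto Q(x+w)-w$. Hence (2.6) and (2.7) give, for $x,x'\in\operatorname{ri}X$,

$$\|Q(x'+u)-Q(x+u)\|\le\eta(x',x)\|u\|,\qquad\eta(x',x)\to0\text{ as }x'\to x.\tag{3.3}$$

We slice the fibers by a countable family of transversals, as in the proof of rectifiability in [1]. Put $d=n-m$. Let $\Delta_1,\Delta_2,\dots$ be the $d$-dimensional simplices with rational vertices in a fixed basis, and let $V_i$ be the subspace parallel to $\Delta_i$.

Let $B_i$ be the set of points of $\operatorname{ri}\Delta_i$ where $Q|_{\Delta_i}$ fails to have an injective derivative. Rademacher's theorem and the area formula [4, Chapter 3] give $\mu_d(Q(B_i))=0$. Next consider the compact sets

$$A_{ij}=\{x\in\Delta_i\mid Q(x)\in Q(\Delta_j)\}.$$

Let $B_{ij}$ consist of the points of $A_{ij}$ that are not Lebesgue density points of $A_{ij}$ in $\operatorname{aff}\Delta_i$. This set is $\mu_d$-null, and so is its Lipschitz image. Define

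$$E=\bigcup_iQ(B_i)\ \cup\ \bigcup_{i,j}Q(B_{ij}).$$

Fix $w\in W_m\setminus E$. Call $x\in\operatorname{ri}X$ a *crossing point* if $x\in\operatorname{ri}\Delta_i$ for some $i$ with $\mathcal H=L\oplus V_i$. In that case $\Delta_i\cap X=\{x\}$. Crossing points are dense in $\operatorname{ri}X$: given $x$, take a $d$-dimensional simplex in $x+M$ with barycenter $x$ and move its vertices slightly to rational positions.

At a crossing point $x$, the restriction $Q|_{\Delta_i}$ has an injective derivative $J$, because $w\notin Q(B_i)$. For small $\lambda\in L$ and $v\in V_i$, (3.3) gives

$$Q(x+\lambda+v)=Q(x+v)+o(\|\lambda+v\|)=w+Jv+o(\|\lambda+v\|).$$

Thus $Q$ has a derivative $R(x)$ at $x$, and its kernel is $L$.

Let $x$ now be any point of $\operatorname{ri}X$. Choose crossing points $x_k\to x$ such that the operators $R(x_k)$, which have norm at most $1$, converge to some $R$. By (3.3),

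$$\limsup_{u\to0}\frac{\|Q(x+u)-w-Ru\|}{\|u\|}\le\eta(x_k,x)+\|R(x_k)-R\|\to0.$$

So $Q$ has a derivative $R(x)$ at every $x\in\operatorname{ri}X$, and this derivative is continuous in $x$ by (3.3).

For $z=x-w$, (2.2) shows that $\operatorname{gph}DT(z\,|\,w)$ consists of the pairs $(u-R(x)u,R(x)u)$, $u\in\mathcal H$. By Theorem 2.2, the kernel of $R(x)$ is the same as at crossing points, namely $L$. By (2.3), its range lies in $M$. Hence $R(x)$ restricts to an automorphism of $M$, and (3.1) holds with the continuous mapping

$$\Phi(z)=(R(x)|_M)^{-1}-I.$$

To obtain (3.2), write $\zeta=\Pi(z'-z)$ and $\omega=w'-w$. The point $x'=z'-\zeta+w$ tends to $x$ within $\operatorname{ri}X$, and $z'+w'=x'+\zeta+\omega$. By (2.1) and (3.3),

$$\omega=Q(x'+\zeta+\omega)-w=R(x)(\zeta+\Pi\omega)+o(\|\zeta\|+\|\omega\|).$$

Projecting onto $M$ and $L$ shows that both $\zeta-\Phi(z)\Pi\omega$ and $(I-\Pi)\omega$ are $o(\|\zeta\|+\|\omega\|)$. The first estimate implies $\|\zeta\|=O(\|\omega\|)$, and (3.2) follows.

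It remains to prove that $\Phi$ is affine. Take crossing points $x_0=z_0+w$ and $x_1=z_1+w$, with simplices $\Delta_i$ and $\Delta_j$. Then $x_0\in A_{ij}$, and $x_0$ is a density point of $A_{ij}$ because $w\notin Q(B_{ij})$.

Given $\omega\in M$, choose $v\in V_i$ with $R(x_0)v=\omega$. By density there are $\tau_k\searrow0$ and $v_k\to v$ such that $x_0^k=x_0+\tau_kv_k$ lies in $A_{ij}$. Then

$$w_k:=Q(x_0^k)=w+\tau_k\omega+o(\tau_k),$$

and $w_k=Q(x_1^k)$ for some $x_1^k\in\Delta_j$. Every cluster point of $\{x_1^k\}$ lies in $\Delta_j\cap X=\{x_1\}$, so $x_1^k\to x_1$.

The points $z_0^k=x_0^k-w_k$ and $z_1^k=x_1^k-w_k$ both belong to the convex set $T^{-1}(w_k)$. So does $z_\theta^k=(1-\theta)z_0^k+\theta z_1^k$ for $0\le\theta\le1$, and this point tends to $z_\theta=(1-\theta)z_0+\theta z_1\in\operatorname{ri}Z$. By (3.2),

$$\Phi(z_\theta)\omega=\lim_k\tau_k^{-1}\Pi(z_\theta^k-z_\theta).$$

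The right side is affine in $\theta$. Therefore $\Phi(z_\theta)=(1-\theta)\Phi(z_0)+\theta\Phi(z_1)$. By continuity and the density of crossing points, this holds for all $z_0,z_1\in\operatorname{ri}Z$, so $\Phi$ extends affinely to $\operatorname{aff}Z$. The final assertions follow from (3.1) and Theorem 2.3. □

The theorem gives no information when $\mu_{n-m}(W_m)=0$, but positive measure is common. Suppose $T^{-1}=S+\partial\|\cdot\|_1$ on $\mathbb R^n$, with $S$ continuous and monotone. Then $W_m$ consists of all vectors with exactly $m$ zero coordinates. Also, $\Phi$ need not be constant. For $T=\partial\|\cdot\|$ and $n\ge2$, the set $W_1$ is the unit sphere, $Z$ is the ray through $w$, and $\Phi(z)=\|z\|I$.

**Theorem 3.2** (generic linear convergence). *Let $w\in W_m\setminus E$ as in Theorem 3.1, and apply the algorithm (1.2) to $T-w$. Suppose its limit $\bar z$ lies in $\operatorname{ri}Z$. This is guaranteed if the distance from $\operatorname{proj}(z^0,Z)$ to the relative boundary of $Z$ exceeds $\operatorname{dist}(z^0,Z)+\sigma$. Then, unless the algorithm terminates finitely,*

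$$z^{k+1}-\bar z=G\,\Pi(z^k-\bar z)+o(\|z^k-\bar z\|),\qquad G=(c_\infty I+\Phi(\bar z))^{-1}\Phi(\bar z),\tag{3.4}$$

*with $G=0$ when $c_\infty=\infty$. Thus $z^k\to\bar z$ at a Q-linear rate no worse than*

$$\|G\|\le\frac{a(\bar z)}{\sqrt{a(\bar z)^2+c_\infty^2}}<1.$$

**Proof.** Each step increases the distance to $\bar z^0=\operatorname{proj}(z^0,Z)$ by at most $\varepsilon_k$. So $\|\bar z-\bar z^0\|\le\operatorname{dist}(z^0,Z)+\sigma$, which justifies the sufficient condition.

Write $\Phi=\Phi(\bar z)$. This operator is monotone by (2.3), so

$$\|(cI+\Phi)\omega\|^2\ge c^2\|\omega\|^2+\|\Phi\omega\|^2\quad\text{for }\omega\in M,\ c>0.$$

This gives $\|(cI+\Phi)^{-1}\|\le1/c$ and the bound on $\|G\|$.

Put $e^k=\Pi(z^k-\bar z)$, and let $p^k$ be the exact proximal point from $z^k$. For large $k$ we have $\|z^k-p^k\|\le\operatorname{dist}(z^k,Z)=\|e^k\|$. Then (1.2) gives

$$\|z^{k+1}-p^k\|\le\frac{\varepsilon_k}{1-\varepsilon_k}\|e^k\|=o(\|e^k\|).$$

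Apply (3.2) to the pairs $(p^k,\ w+c_k^{-1}(z^k-p^k))\in\operatorname{gph}T$ and multiply by $c_k$. The result is

$$(c_kI+\Phi)\Pi(p^k-\bar z)=\Phi e^k+o(\|e^k\|),\qquad(I-\Pi)(z^k-p^k)=o(\|e^k\|).$$

Hence $e^{k+1}=Ge^k+o(\|e^k\|)$ and $(I-\Pi)(z^k-z^{k+1})=o(\|e^k\|)$. Since $\|G\|<1$, the first relation gives $\sum_{j\ge k}\|e^j\|=O(\|e^k\|)$. Summing the second then gives $(I-\Pi)(z^k-\bar z)=o(\|e^k\|)$, and (3.4) follows. □

## 4 Specialization to convex minimization

Let $T=\partial f$ for a proper lower semicontinuous convex function $f$, so that $T^{-1}(0)=\operatorname{argmin}f$. At a minimizer $z$,

$$0\in DT(z\,|\,0)(\zeta)\iff f(z+\tau_k\zeta_k)-\min f=o(\tau_k^2)\ \text{ for some }\tau_k\searrow0,\ \zeta_k\to\zeta.\tag{4.1}$$

This equivalence appears in the proof of [12, Theorem 3.3]. The forward implication comes from the subgradient inequality. The reverse follows from (2.2) and the estimate $\frac12\|Q(x)\|^2\le f(x)-\min f$.

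We use it first to show that Theorem 2.2 identifies all the pairs of solutions at which the criterion must agree.

**Theorem 4.1** (persistence stops at the faces). *Let $Z$ be a closed convex set, and let $z_1,z_2\in Z$ not lie in the relative interior of the same face. Then there is a finite convex function $f$ with $\operatorname{argmin}f=Z$ such that $\partial f$ satisfies (1.4) at exactly one of the two points.*

**Proof.** If one point is interior to $Z$, the other is not, and $f=\operatorname{dist}^4(\cdot,Z)$ works. Otherwise, number the points so that the segment from $z_2$ to $z_1$ cannot be prolonged beyond $z_1$ within $Z$. Choose a unit vector $\nu\in N_Z(z_2)$ and put

$$C_t=\operatorname{conv}(Z\cup\{z_2+t\nu\}),\qquad t>0.$$

These sets increase with $t$, and $C_t$ lies within distance $t$ of $Z$. We claim that, for each $\epsilon\in(0,1]$ and all sufficiently small $t$,

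$$\zeta\in N_Z(z_1),\quad\|\zeta\|\ge\epsilon t\quad\Longrightarrow\quad\operatorname{dist}(z_1+\zeta,C_t)\ge\tfrac12\|\zeta\|.\tag{4.2}$$

Suppose this fails along a sequence $t\searrow0$. Then there are such vectors $\zeta$ and points $x=(1-\lambda)y+\lambda(z_2+t\nu)$, with $y\in Z$ and $\lambda\in[0,1]$, satisfying $\|z_1+\zeta-x\|<\frac12\|\zeta\|$. Normality of $\zeta$ gives

$$\tfrac12\|\zeta\|^2<\langle\zeta,x-z_1\rangle\le\lambda t\|\zeta\|.$$

Hence $\lambda>\lambda_0:=\epsilon/2$ and $\zeta\to0$, so that $x-\lambda t\nu\to z_1$. Write $x-\lambda t\nu=(1-\lambda_0)y'+\lambda_0z_2$, where $y'\in Z$ by convexity. Then $y'$ tends to $z_1+\frac{\lambda_0}{1-\lambda_0}(z_1-z_2)$, which must belong to $Z$. This contradiction proves (4.2).

For $j\ge1$, choose $t_j>0$ with $t_{j+1}\le t_j/2$ so that (4.2) holds for $t=t_j$ and $\epsilon=1/j$. Put $\delta_j=t_j/j$ and

$$f=\sum_{j\ge1}\delta_j\operatorname{dist}(\cdot,C_{t_{j+1}}).$$

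This function is finite, convex and nonnegative, and it vanishes exactly on $Z$.

At $z_2+t_j\nu$, the terms with index below $j$ vanish. So $f(z_2+t_j\nu)\le2\delta_jt_j=2t_j^2/j$, and (1.4) fails at $z_2$ by (4.1).

On the other hand, let $\zeta\in N_Z(z_1)$ be a unit vector, let $\|\zeta'-\zeta\|\le\frac14$, and let $\delta_{j+1}\le\tau\le\delta_j$. The $j$th term and (4.2) give

$$f(z_1+\tau\zeta')\ge\delta_j\tau/4\ge\tau^2/4.$$

By (4.1), the criterion holds at $z_1$. □

For subgradient mappings, the generic results also say something at the relative boundary.

**Theorem 4.2** (generic behavior in minimization). *Let $T=\partial f$ and $w\in W_m\setminus E$ as in Theorem 3.1, so that $Z=\operatorname{argmin}(f-\langle w,\cdot\rangle)$. Then each $\Phi(z)$ is self-adjoint, and in Theorem 3.2*

$$\|G\|=\frac{a(\bar z)}{a(\bar z)+c_\infty}.$$

*At every $z\in Z$, including relative boundary points, $0\in DT(z\,|\,w)(\zeta)$ implies $\zeta\in L$.*

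**Proof.** Here $Q$ is the gradient of the Moreau envelope of $f$, so its derivative is self-adjoint wherever it exists. Hence $\Phi$ is self-adjoint on $\operatorname{ri}Z$, and therefore on $\operatorname{aff}Z$. Since $\Phi(\bar z)$ is also monotone, diagonalizing it gives the formula for $\|G\|$.

Put $f_w=f-\langle w,\cdot\rangle$. Let $0\in DT(z\,|\,w)(\zeta)$, and take $\tau_k,\zeta_k$ from (4.1) for $f_w$. Choose $z_0\in\operatorname{ri}Z$ and let $z_1=\frac12(z+z_0)\in\operatorname{ri}Z$. By convexity,

$$f_w(z_1+\tfrac12\tau_k\zeta_k)-\min f_w\le\tfrac12\big(f_w(z+\tau_k\zeta_k)-\min f_w\big)=o(\tau_k^2).$$

Thus $0\in DT(z_1\,|\,w)(\zeta)$ by (4.1), and $\zeta\in L$ by (3.1). □

For such $w$, then, the criterion can fail only at a relative boundary point, and only in a direction parallel to the affine hull of the solution set. That remaining failure cannot be removed by enlarging the null set $E$. On $\mathbb R^2$ take

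$$f(x,y)=\operatorname{dist}^4(x,[0,1])+\tfrac12y^2.$$

Then $W_1=\{0\}\times\mathbb R$. For every $w\in W_1$ the solution set is a horizontal segment, and (1.4) fails at both of its ends. In exact iterations with a constant parameter $c$ and $x^0>1$, the errors $\xi_k=x^k-1$ satisfy $\xi_k=\xi_{k+1}+4c\,\xi_{k+1}^3$. Hence $\xi_{k+1}/\xi_k\to1$, and the convergence is sublinear.

## References

[1] Alberti, G., Ambrosio, L., "A geometrical approach to monotone functions in $\mathbb R^n$," *Math. Zeitschrift* 230 (1999), 259–316.

[2] Brezis, H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[3] Burachik, R.S., Svaiter, B.F., "$\varepsilon$-enlargements of maximal monotone operators in Banach spaces," *Set-Valued Analysis* 7 (1999), 117–132. (Estimate (2.8) has the form of the Brøndsted–Rockafellar property for enlargements treated there, with $\varepsilon=(\chi-1)\langle\zeta,\omega\rangle$.)

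[4] Evans, L.C., Gariepy, R.F., *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[5] Leventhal, D., "Metric subregularity and the proximal point method," *J. Math. Anal. Appl.* 360 (2009), 681–688.

[6] Li, X., Rockafellar, R.T., Sun, D., "Semidefinite implementations of the proximal point algorithm and consequences for progressive decoupling in optimization," preprint 2026, arXiv:2609.23519.

[7] Luque, F.J., "Asymptotic convergence analysis of the proximal point algorithm," *SIAM J. Control Opt.* 22 (1984), 277–293.

[8] Mignot, F., "Contrôle dans les inéquations variationelles elliptiques," *J. Functional Analysis* 22 (1976), 130–185.

[9] Pennanen, T., "Local convergence of the proximal point algorithm and multiplier methods without monotonicity," *Mathematics of Operations Research* 27 (2002), 170–191.

[10] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, 1970.

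[11] Rockafellar, R.T., "Monotone operators and the proximal point algorithm," *SIAM J. Control Opt.* 14 (1976), 877–898.

[12] Rockafellar, R.T., "Advances in convergence and scope of the proximal point algorithm," *J. Nonlinear and Convex Analysis* 22 (2021), 2347–2374.

[13] Rockafellar, R.T., "Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm," *Computational Optimization and Applications* 86 (2023), 1327–1346.

[14] Rockafellar, R.T., Wets, R.J-B, *Variational Analysis*, Springer-Verlag, 1998.

[15] Santilli, M., "Fine properties of the curvature of arbitrary closed sets," *Ann. Mat. Pura Appl.* 199 (2020), 1431–1456; arXiv:1708.01549.

[16] Zajíček, L., "On the points of multiplicity of monotone operators," *Comment. Math. Univ. Carolinae* 19 (1978), 179–189.
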